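# CONVEXITY OF THE DESIGN CENTERING, TOLERANCING AND TUNING PROBLEM WITH CONVEX SPECIFICATIONS, NORMAL DEVIATIONS AND HIGH YIELD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the joint choice of nominal values $c$, tolerances $\varepsilon$ and tuning ranges $\xi$ subject to a lower bound on the yield after tuning. The acceptance region is assumed to be convex, and the deviations independent and normal.

For every specified yield above $1/2$, the feasible designs are shown to form a convex set in the variables $(c,\varepsilon_1^{-r},\ldots,\varepsilon_n^{-r},\xi)$, and the yield is log-concave on this set. The exponent $r$ depends only on the specified yield. One may take $r=1$ at yields of at least $0.78$, and use $\log\varepsilon_i$ at yields above $0.89$. Below $1/2$ no exponent works. The proof extends the strong Gaussian (B)-inequality from symmetric convex sets to all convex sets of large measure.

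For costs and side constraints that are convex in these variables, every local optimum is global. Given a feasible starting design, a randomized algorithm reaches the optimal cost and the specified yield to within $\eta$. Its number of pass/fail tests is polynomial in $n$, $1/\eta$ and a bound on the ranges of the data.

## 1. Introduction

A circuit manufacturer can raise the fraction of acceptable units in three ways: by moving the nominal design, by buying tighter components, and by providing more room for trimming. Each has a price, and each changes the value of the other two. The design centering, tolerancing and tuning (DCTT) problem asks for the cheapest combination that achieves a specified yield.

Polak and Sangiovanni-Vincentelli [1] stated this goal and then, following Bandler, Liu and Tromp [2], studied its worst-case version, in which every outcome in a tolerance box must be tunable. They wrote the requirement as a max-min-max constraint. For a simplified problem they gave an algorithm whose accumulation points satisfy a necessary optimality condition. Under convexity they reduced the box to its $2^n$ vertices. They expected the problem to remain expensive. We return to the original goal and ask whether it can be attained globally at polynomial cost when the specifications are convex.

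With the tolerances fixed, Prékopa's theorem [3] shows that the yield is log-concave in the nominal values and tuning ranges. The obstacle is that changing the tolerances independently changes the shape of the distribution. For one linear specification and normal deviations, convexity at yields of at least $1/2$ is classical [4,5]. Convexity at sufficiently high probability is also known for several structured families of constraints, with thresholds that depend on the data [6,7].

The closest results come from convex geometry. Cordero-Erausquin, Fradelizi and Maurey [8] proved the strong Gaussian (B)-inequality. In design terms, it says that the yield is log-concave in the logarithms of the tolerances if the acceptance region is convex and symmetric about the nominal design. Still under symmetry, a principle covering both this type of inequality and Prékopa's appears in [9], and the scalar (B)-inequality for all even log-concave measures is obtained in [10].

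Without symmetry the inequality fails, even under a barycenter condition. Ammari [11] showed that the Gaussian version is restored by maximizing over all translations. This applies only when the nominal values are free of constraints and of cost. Related inequalities between Gaussian measures with different covariances are studied by Milman, Nakamura and Tsuji [12]. We know of no earlier result for independently varying tolerances in which a dimension-free lower bound on the measure replaces all hypotheses of symmetry and centering.

In Section 2, we formulate the problem. In Section 3, we prove the convexity theorem, derive a global optimality condition, and show by examples which hypotheses are needed. The proof uses the $L^2$ method of [8], sharpened by an idea from Klartag's improved Lichnerowicz inequality [13]. Asymmetry leaves an error term in each coordinate. The main new observation is that, at high yield, Ehrhard's inequality [14] absorbs these errors coordinate by coordinate.

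In Section 4, we give the algorithm and contrast it with an exponential lower bound for the worst-case version. In Section 5, we treat correlated deviations and repeated, imprecise trimming.

## 2. Formulation of the Problem with a Specified Yield

Let $c\in\mathbb R^n$ be the nominal design, $\varepsilon>0$ the vector of tolerances and $\xi\ge0$ the vector of tuning ranges. Write $E=\operatorname{diag}(\varepsilon)$ and $\Xi=\operatorname{diag}(\xi)$. A manufactured unit has parameters $\phi=c+E\omega$. After $\phi$ is measured, it may be trimmed to $\phi+\Xi\tau$, where $\tau\in T=T_1\times\cdots\times T_n$. Here $T_i$ is $[-1,1]$ for two-way tuning, $[0,1]$ for one-way tuning, and $\{0\}$ for an untunable component.

**Assumption 2.1.** The acceptance region $R=\{\phi\mid g^j(\phi)\le0,\ j\in J\}$ is closed and convex. The vector $\omega$ has the standard normal distribution $\gamma$.

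The outcomes that can be tuned into specification form the convex set

$$K(\xi)=R-\Xi T .$$

Since $R$ and the $T_i$ are convex, for $\lambda\in[0,1]$ we have

$$K((1-\lambda)\xi^0+\lambda\xi^1)=(1-\lambda)K(\xi^0)+\lambda K(\xi^1).\tag{2.1}$$

Fix an exponent $r\ge0$, and describe the tolerances by the *precisions*

$$u_i=\frac{\varepsilon_i^{-r}-1}{r}\quad(r>0),\qquad u_i=-\log\varepsilon_i\quad(r=0).\tag{2.2}$$

In both cases,

$$\frac{d\log\varepsilon_i}{du_i}=-\varepsilon_i^{r},\qquad \frac{d^2\log\varepsilon_i}{du_i^2}=r\varepsilon_i^{2r}.\tag{2.3}$$

A *design* is a vector $x=(c,u,\xi)$, and its yield is

$$Y(x)=\Pr\{c+E\omega\in K(\xi)\}.$$

Given a cost $f$, a set $Z$ of admissible designs and a specified yield $\bar y<1$, the problem is

$$P:\quad\min\{f(x)\mid x\in Z,\ Y(x)\ge\bar y\}.\tag{2.4}$$

**Assumption 2.2.** The set $Z$ is convex, and $f$ is convex and continuous on $Z$.

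For example, $f$ may be a convex function of $(c,\xi)$ plus $\sum a_i\varepsilon_i^{-k_i}$, with $a_i\ge0$ and $k_i\ge r$. When $r=0$, any posynomial in $\varepsilon$ is allowed, as is $-\sum\log\varepsilon_i$. The set $Z$ may bound, couple or freeze any of the variables.

**Remark 2.1.** Our tolerances are standard deviations in the coordinates in which $R$ is convex. For posynomial specifications these coordinates are the logarithms of the component values, so that tolerances and trims are relative. We make no claim for costs expressed in relative tolerances when $R$ is convex only in the component values themselves.

The following result is proved in Appendix 1.

**Proposition 2.1.** Under Assumption 2.1, $Y$ is continuously differentiable, one-sidedly where some $\xi_i=0$. It is twice differentiable in each variable separately. In absolute value, its first and second derivatives in $c_i$ or $\xi_i$ are at most $\varepsilon_i^{-1}$ and $\varepsilon_i^{-2}$. Those in $u_i$ are at most $\varepsilon_i^r$ and $(1+r)\varepsilon_i^{2r}$.

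## 3. Convexity and Optimality Conditions

Let $\Phi$ be the standard normal distribution function, and put

$$\beta(y)=\frac{y\,\Phi^{-1}(y)}{\Phi'(\Phi^{-1}(y))},\qquad \tfrac12\le y<1 .$$

This function increases from $0$ to $\infty$. Define the thresholds

$$y(0)=0.89,\qquad y(r)=\min\{0.89,\ \beta^{-1}(2/r)\}\quad(r>0).\tag{3.1}$$

Since $\beta(0.78)>2.03$ and $\beta(0.70)>1.05$, we have $y(1)<0.78$ and $y(2)<0.70$. Moreover $y(r)\downarrow1/2$ as $r\to\infty$.

**Theorem 3.1.** Let $r\ge0$. Let $K_0,K_1\subset\mathbb R^n$ be convex, and let $E_0,E_1$ be diagonal tolerance matrices with precisions $u^0,u^1$. Suppose that

$$p_j=\Pr\{E_j\omega\in K_j\}>y(r),\qquad j=0,1 .$$

For $\lambda\in[0,1]$, let $E_\lambda$ have precisions $(1-\lambda)u^0+\lambda u^1$. Then

$$\Pr\{E_\lambda\omega\in(1-\lambda)K_0+\lambda K_1\}\ \ge\ p_0^{1-\lambda}p_1^{\lambda}.\tag{3.2}$$

For $r=0$ and $K_0=K_1$, this is the strong (B)-inequality, with symmetry replaced by the condition $p_j>0.89$.

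We need two lemmas. In both, $K$ is a convex body, that is, a compact convex set with nonempty interior. The random vector $z$ has distribution $\gamma$ conditioned on $K$, with mean $m$ and covariance matrix $C$.

**Lemma 3.1.** For $a,b\in\mathbb R^n$, the function $Q(z)=\sum_i(a_iz_i^2+b_iz_i)$ satisfies

$$\operatorname{Var}Q\le\sum_i\Big[(2a_im_i+b_i)^2+\tfrac12a_i^2(3C+C^2)_{ii}\Big].\tag{3.3}$$

*Proof.* It suffices to prove (3.3) for probability densities $e^{-V}$ with $V$ smooth and $\nabla^2V\succeq I$. Indeed, take $V=|z|^2/2+kd_k(z)+\text{const}$, where $d_k$ is the distance to $K$ mollified at radius $k^{-2}$. As $k\to\infty$, all moments converge to those of $z$ by dominated convergence.

For such a density, let $\mathcal L=-\Delta+\nabla V\cdot\nabla$. For smooth $h$ and $v\in C_c^\infty$, integration by parts gives $\mathbb E[h\mathcal Lv]=\mathbb E[\nabla h\cdot\nabla v]$. We use three standard facts:

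(a) $\operatorname{Var}h\le\mathbb E|\nabla h|^2$ for $h\in C_c^\infty$ (see [15]).

(b) $\mathbb E(\mathcal Lv)^2\ge\mathbb E\|\nabla^2v\|_{HS}^2+\mathbb E|\nabla v|^2$ for $v\in C_c^\infty$, by Bochner's identity (see [8]).

(c) The functions $\mathcal Lv$, $v\in C_c^\infty$, are dense among the $L^2$ functions of mean zero (see [8]).

We first show that, for $h\in C_c^\infty$,

$$\operatorname{Cov}(h,z_i)^2\le\tfrac12(C+C^2)_{ii}\;\mathbb E|\nabla h|^2.\tag{3.4}$$

This is a coordinatewise version of the argument in [13]. By (c), choose $v_k$ with $\mathcal Lv_k\to z_i-m_i$ in $L^2$. Then

$$\mathbb E\nabla v_k=\mathbb E[z\,\mathcal Lv_k]\to Ce_i .$$

Apply (a) to each partial derivative of $v_k$, and then apply (b). This gives

$$2\,\mathbb E|\nabla v_k|^2\le\mathbb E(\mathcal Lv_k)^2+|\mathbb E\nabla v_k|^2\ \longrightarrow\ C_{ii}+(C^2)_{ii}.$$

Since $\operatorname{Cov}(h,z_i)=\lim\mathbb E[\nabla h\cdot\nabla v_k]$, the Cauchy–Schwarz inequality proves (3.4).

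Next, write $h_i=\partial_iv$. By (c) and (b),

$$\operatorname{Var}Q=\sup_v\,\mathbb E\big[2Q\mathcal Lv-(\mathcal Lv)^2\big]\le\sup_v\sum_i\mathbb E\big[2h_i\,\partial_iQ-h_i^2-|\nabla h_i|^2\big].$$

Put $\pi_i=2a_im_i+b_i$, so that $\partial_iQ=\pi_i+2a_i(z_i-m_i)$. The $i$th summand equals

$$\big[2\pi_i\mathbb Eh_i-(\mathbb Eh_i)^2\big]+\big[2a_i\operatorname{Cov}(h_i,z_i)-\operatorname{Var}h_i\big]+\big[2a_i\operatorname{Cov}(h_i,z_i)-\mathbb E|\nabla h_i|^2\big].$$

The first bracket is at most $\pi_i^2$. The second is at most $a_i^2C_{ii}$, by Cauchy–Schwarz. The third is at most $\frac12a_i^2(C+C^2)_{ii}$, by (3.4). Adding these bounds gives (3.3). ∎

Ehrhard's inequality [14] states that convex sets $A,B$ of positive Gaussian measure satisfy

$$\Phi^{-1}\big(\gamma((1-\lambda)A+\lambda B)\big)\ge(1-\lambda)\Phi^{-1}(\gamma(A))+\lambda\Phi^{-1}(\gamma(B)).\tag{3.5}$$

**Lemma 3.2.** Let $p=\gamma(K)$.

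(i) If $p\ge1/2$, then $I-C\succeq(1+\beta(p))\,mm^T$.

(ii) If $p\ge0.89$, then $C-C^2\succeq4\,mm^T$.

*Proof.* (i) Write $\gamma(K-c)=\Phi(G(c))$. By (3.5), the smooth function $G$ is concave. Differentiating the normal density at $c=0$ gives

$$\Phi'(G)\nabla G=pm,\qquad \Phi'(G)\big(\nabla^2G-G\,\nabla G\nabla G^T\big)=p\,(C+mm^T-I).$$

Since $\nabla^2G\preceq0$ and $G(0)=\Phi^{-1}(p)$, we obtain $C+mm^T-I\preceq-\beta(p)\,mm^T$.

(ii) Let $e$ be a unit vector and let $\rho=1.6$. The density of $e\cdot z$ is at most $\Phi'/p$. Hence

$$e^TCe\ge\rho^2-\frac1p\int\big(\rho^2-(s-e\cdot m)^2\big)_+\Phi'(s)\,ds .$$

The integral is a convolution of two even unimodal functions, so it is largest when $e\cdot m=0$. Its value there is

$$(\rho^2-1)(2\Phi(\rho)-1)+2\rho\,\Phi'(\rho)=1.74397\ldots$$

Thus $e^TCe\ge2.56-1.744/0.89>0.6$.

Also $\Phi(1.22)<0.89$ and $\Phi'(1.22)<0.19$, so $\beta(p)\ge1.22\cdot0.89/0.19>5.7$. By (i), the eigenvalues of $C$ lie in $[0.6,1]$, and therefore

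$$C-C^2\succeq0.6\,(I-C)\succeq0.6\cdot6.7\;mm^T\succeq4\,mm^T.\qquad∎$$

In the next two propositions there is no tuning. We fix a convex body $K$ and write $Y(c,u)=\Pr\{c+E\omega\in K\}$, which is a smooth positive function.

**Proposition 3.1.** The Hessian of $\log Y$ in $(c,u)$ is negative semidefinite wherever $Y\ge y(r)$.

*Proof.* Fix such a design and a line through it, with parameter $s$. Let $z,m,C$ refer to the body $K'=E^{-1}(K-c)$. Along the line, the nominal design is $c+sEb$ for some $b$, and the tolerances are $\varepsilon_ie^{t_i(s)}$ with $t(0)=0$. Put $a=t'(0)$ and $A=\operatorname{diag}(a)$. By (2.3), $t_i''(0)=ra_i^2$.

The yield along the line is $(2\pi)^{-n/2}\int_{K'}e^{-W(z,s)}dz$, where

$$W(z,s)=\sum_i\Big[t_i(s)+\tfrac12e^{-2t_i(s)}(z_i-sb_i)^2\Big].$$

At $s=0$, with $Q$ as in Lemma 3.1,

$$W_s=\sum_ia_i-Q(z),\qquad W_{ss}=2|Az|^2+4\,Az\cdot b+|b|^2+r\sum_ia_i^2(1-z_i^2).$$

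Taking expectations,

$$\mathbb EW_{ss}=|2Am+b|^2+\sum_ia_i^2\big[2C_{ii}-2m_i^2+r(1-C_{ii}-m_i^2)\big].$$

Now $(\log Y)''=\operatorname{Var}W_s-\mathbb EW_{ss}$. When Lemma 3.1 is applied, all terms containing $b$ cancel, leaving

$$(\log Y)''\le\sum_ia_i^2\Big[2m_i^2-\tfrac12(C-C^2)_{ii}-r(1-C_{ii}-m_i^2)\Big].\tag{3.6}$$

By Lemma 3.2(i), $C-C^2\succeq0$ and $1-C_{ii}-m_i^2\ge\beta(Y)m_i^2\ge0$.

By (3.1), either $r\beta(Y)\ge2$ or $Y\ge0.89$. In the first case the last term of each bracket absorbs $2m_i^2$. In the second case the middle term does, by Lemma 3.2(ii). ∎

It remains to exclude the possibility that a segment between two high-yield designs leaves the region where Proposition 3.1 applies.

**Proposition 3.2.** The set $\{(c,u)\mid Y>y(r)\}$ is convex, and $\log Y$ is concave on it.

*Proof.* Take two designs in this set, and let $p>y(r)$ be the smaller of their yields. Both nominal points are interior to $K$, since otherwise a separating hyperplane would give a yield of at most $1/2$.

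For $0<\sigma\le1$, multiply all tolerances along the segment between the two designs by $\sigma$. This acts affinely on $u$, so the result is again a segment. Let $M(\sigma)$ be the least yield on it. The function $M$ is continuous. It tends to $1$ as $\sigma\to0$, because the nominal points form a compact subset of the interior of $K$.

For $c\in K$ we have $K-c\subset\sigma^{-1}(K-c)$. Hence the yields at both ends are at least $p$ for every $\sigma$. If $M(\sigma)>y(r)$, Proposition 3.1 makes $\log Y$ concave along the whole segment, and so $M(\sigma)\ge p$.

Thus $M$ takes no value in the interval $(y(r),p)$, and it is at least $p$ for small $\sigma$. By continuity $M(1)\ge p$. The original segment therefore lies in the set, and Proposition 3.1 applies along it. ∎

*Proof of Theorem 3.1.* By approximation from inside, we may assume that $K_0$ and $K_1$ are convex bodies. Put $K_s=(1-s)K_0+sK_1$ and $p(s,E)=\Pr\{E\omega\in K_s\}$. This probability is continuous in $s\in[0,1]$.

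The set $\tilde K=\{(\phi,s)\mid 0\le s\le1,\ \phi\in K_s\}$ is a convex body in $\mathbb R^{n+1}$. Consider the design for $\tilde K$ with nominal point $(0,s)$ and tolerances $(\varepsilon,\delta)$. If $0<s<1$, its yield tends to $p(s,E)$ as $\delta\to0$.

Choose $s_0,s_1\in(0,1)$ so close to $0$ and $1$, respectively, that $p(s_j,E_j)>y(r)$. Apply Proposition 3.2 to $\tilde K$, with the same small $\delta$ in both designs, and let $\delta\to0$. We obtain

$$p\big((1-\lambda)s_0+\lambda s_1,E_\lambda\big)\ge p(s_0,E_0)^{1-\lambda}\,p(s_1,E_1)^\lambda .$$

Letting $s_0\to0$ and $s_1\to1$ gives (3.2). ∎

We now return to the yield of Section 2.

**Theorem 3.2.** Under Assumption 2.1, the set

$$\mathcal G=\{x=(c,u,\xi)\mid Y(x)>y(r)\}$$

is convex, and $\log Y$ is concave on $\mathcal G$. Consequently $\{x\mid Y(x)\ge\bar y\}$ is convex whenever $\bar y>y(r)$. This includes each of the following cases, for every $n$ and every $R$:

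- $\bar y>1/2$ and $r>2/\beta(\bar y)$;
- $\bar y\ge0.70$ and $r\ge2$;
- $\bar y\ge0.78$ and $r\ge1$;
- $\bar y>0.89$ and $r\ge0$.

*Proof.* Apply Theorem 3.1 to $K_j=K(\xi^j)-c^j$, and use (2.1). ∎

**Corollary 3.1.** Let Assumptions 2.1 and 2.2 hold, and let $\bar y>y(r)$. Then every local solution of $P$ is global. A feasible design $\hat x$ is a global solution if, for some $\mu\ge0$,

$$\mu\,(Y(\hat x)-\bar y)=0\quad\text{and}\quad\hat x\ \text{minimizes}\ f(x)-\mu\nabla Y(\hat x)\cdot x\ \text{over }Z.\tag{3.7}$$

If some design in $Z$ has yield greater than $\bar y$, this condition is also necessary.

*Proof.* By Theorem 3.2, $P$ is a convex program on $Z\cap\mathcal G$ with the single differentiable constraint $\log\bar y-\log Y\le0$. Since $Z\cap\mathcal G$ is relatively open in $Z$, (3.7) is its Kuhn–Tucker condition. The last hypothesis is Slater's condition. ∎

The following examples, all without tuning, show the limits of Theorem 3.2.

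**Example 3.1 (the value $1/2$ is sharp).** Let $n=1$ and $R=(-\infty,0]$, so that $Y=\Phi(-c/\varepsilon)$. If $\bar y<1/2$, the feasible set is $\{c\le|\Phi^{-1}(\bar y)|\,\varepsilon\}$. For every $r\ge0$, $\varepsilon$ is a strictly convex function of $u$, so this set is not convex.

**Example 3.2 (the thresholds for log-concavity are nearly sharp).** Take the same $R$, and put $d=-c/\varepsilon>0$ and $\ell=\Phi'(d)/\Phi(d)$. For $r>0$, multiplying both $c$ and $1+ru$ by $s$ traces a line on which $Y=\Phi(ds^{1+1/r})$. For $r=0$, adding $s$ to $u$ gives $Y=\Phi(de^s)$. In both cases, the second derivative of $\log Y$ at the original design has the sign of

$$1-(1+r)\,d\,(d+\ell).$$

Hence log-concavity fails at yield $0.79$ for $r=0$, and at yield $0.68$ for $r=1$.

In general it requires $r\ge[d(d+\ell)]^{-1}-1$, while (3.6) shows that $r\ge2\ell/d$ suffices for all convex regions. The ratio of these two exponents tends to $4/\pi$ as the yield decreases to $1/2$.

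**Example 3.3 (log-concavity of the deviations is not enough).** Let the $\omega_i$ be uniform on $[-1,1]$. Fix $c_j=0$ and $\varepsilon_j=1$ for $j\ge2$, and impose the specifications

$$\phi_j+\frac{2\phi_1}{n-1}\le1,\qquad j=2,\ldots,n.$$

For $c_1>\varepsilon_1$, as $n\to\infty$,

$$Y=\mathbb E\Big(1-\frac{\phi_1}{n-1}\Big)^{n-1}\longrightarrow e^{-c_1}\frac{\sinh\varepsilon_1}{\varepsilon_1}.$$

The function $\log(\sinh\varepsilon/\varepsilon)=\sum_{k\ge1}\log(1+\varepsilon^2/\pi^2k^2)$ is increasing and strictly convex in $\log\varepsilon$, and hence strictly convex in $u$.

Given any $r\ge0$ and $\bar y\in(0,1)$, we can therefore find two designs, with $\varepsilon_1$ small and $c_1$ near $\log(1/\bar y)$, whose limiting yields exceed $\bar y$ while that of their midpoint is below $\bar y$. The same strict inequalities hold for large finite $n$.

## 4. The Algorithm

We access the circuit only through *pass/fail tests*. Given $\phi$ and $\xi$, a test reports whether $\phi\in K(\xi)$. This is the tuning problem for one unit, and it is a convex feasibility problem.

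**Assumption 4.1.** The set $Z$ is compact, and a feasible design $x_0$ is known. A known number $\Lambda\ge1+r$ bounds both the diameter of $Z$ and $\max_Zf-\min_Zf$. On $Z$ we have $1/\Lambda\le\varepsilon_i\le1$ for all $i$.

The algorithm applies the conditional gradient method [16] to a penalized cost. The penalty keeps all iterates in $\mathcal G$, where Theorem 3.2 is available.

**Algorithm 1.**

*Data:* $x_0$; an accuracy $\eta>0$ with $\bar y-3\eta\ge y(r)$; a failure probability $\alpha\in(0,1)$.

*Parameters:* $N=3n$, and

$$\mu=\frac{\Lambda+1}{\eta^2},\qquad L=17\mu\Lambda^2,\qquad\theta=\frac{\eta}{2LN\Lambda^2},\qquad\sigma=\frac{\eta}{4L\Lambda\sqrt N},$$

$$k^*=\Big\lceil\frac1\theta\log\frac{2\Lambda}{\eta}\Big\rceil,\qquad M=\Big\lceil\frac1{\sigma^4}\log\frac{2k^*(N+1)}{\alpha}\Big\rceil,\qquad h(y)=\mu\Big[\log\frac{\bar y}{y}\Big]_+^2 .$$

*Step 0.* Set $k=0$.

*Step 1.* Estimate $Y(x_k)$ and $Y(x_k+\sigma e_j)$, $j=1,\ldots,N$, each from $M$ independent simulated units. Raise any estimate below $1/2$ to $1/2$. Call the results $\hat Y_0,\hat Y_1,\ldots,\hat Y_N$.

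*Step 2.* Set $G_j=(h(\hat Y_j)-h(\hat Y_0))/\sigma$. Compute a minimizer $\bar x$ of $f(x)+G\cdot x$ over $Z$.

*Step 3.* Set $x_{k+1}=x_k+\theta(\bar x-x_k)$ and $k=k+1$. If $k=k^*$, return $x_k$. Otherwise go to Step 1.

Step 2 is a convex problem that does not involve the circuit. If $f$ is separable and $Z$ is a box, it splits into scalar problems. The following theorem is proved in Appendix 2.

**Theorem 4.1.** Under Assumptions 2.1, 2.2 and 4.1, with probability at least $1-\alpha$, Algorithm 1 returns a design $x\in Z$ such that

$$f(x)\le f^*+\eta,\qquad Y(x)\ge\bar ye^{-\eta}\ge\bar y-\eta,$$

where $f^*$ is the global minimum of $P$. It solves $k^*$ subproblems and makes $k^*(N+1)M$ tests. Both numbers are polynomial in $n$, $\Lambda$, $1/\eta$ and $\log(1/\alpha)$.

**Remark 4.1.** Suppose that $Y(x_0)\ge\bar ye^{\delta}$ for some $\delta>0$. Move the output a fraction $\eta/(\eta+\delta)$ of the way to $x_0$. By Theorem 3.2, the resulting design is exactly feasible, and the additional cost is at most $\Lambda\eta/\delta$.

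No such bound is possible for the worst-case requirement of [1], namely $c+E\omega\in K(\xi)$ for all $\omega\in[-1,1]^n$. The reason is the familiar difficulty of finding one hidden vertex of a cube.

**Proposition 4.1.** Consider the worst-case problem with $c=0$, $\xi=0$, $\varepsilon\in[\frac12,1]^n$ and cost $\frac1n\sum\varepsilon_i^{-1}$. Suppose that a randomized algorithm estimates the optimal cost to within $1/3$, with probability at least $2/3$, for every convex $R$ for which $\varepsilon_i\equiv\frac12$ is feasible. Then it needs at least $e^{n/8}/6$ tests in the worst case.

*Proof.* For $R=[-1,1]^n$ the optimal cost is $1$. For $v\in\{-1,1\}^n$, let $R_v=R\cap\{|v\cdot\phi|\le n/2\}$. Feasibility for $R_v$ means $\sum\varepsilon_i\le n/2$, so its optimal cost is $2$.

For uniformly random $v$, Hoeffding's inequality shows that a fixed test distinguishes $R_v$ from $R$ with probability at most $2e^{-n/8}$. Runs on $R$ and $R_v$ with the same random bits and at most $q$ tests therefore differ with probability at most $2qe^{-n/8}$. Correctness forces this probability to be at least $1/3$. ∎

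## 5. Correlated Deviations and Imprecise Trimming

Theorem 3.1 also applies when the whole covariance matrix is a design variable.

**Corollary 5.1.** Let $K_0,K_1$ be convex, and let $\Sigma_0,\Sigma_1$ be positive definite. Let $p_j$ be the measure of $K_j$ under the normal distribution $\mathcal N(0,\Sigma_j)$. The measure of $(1-\lambda)K_0+\lambda K_1$ under $\mathcal N(0,\Sigma_\lambda)$ is at least $p_0^{1-\lambda}p_1^\lambda$ in each of these cases:

(i) $p_0,p_1\ge0.70$ and $\Sigma_\lambda^{-1}=(1-\lambda)\Sigma_0^{-1}+\lambda\Sigma_1^{-1}$;

(ii) $p_0,p_1>0.89$ and $\Sigma_\lambda=\Sigma_0^{1/2}(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})^\lambda\Sigma_0^{1/2}$.

In particular, the designs with yield at least $0.70$ form a convex set in $(c,\Sigma^{-1},\xi)$, on which the yield is log-concave.

*Proof.* Choose an orthogonal $U$ that diagonalizes $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$, and change variables by $U^T\Sigma_0^{-1/2}$. All the covariances become diagonal. Cases (i) and (ii) are then Theorem 3.1 with $r=2$ and $r=0$. The last assertion follows from (2.1). ∎

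Real trimming is imprecise and is done in several passes, with a measurement before each. An overshoot in a one-way trim cannot be undone. We model this as follows.

Let $w$ be the total trim commanded so far, initially $0$. In pass $k=1,\ldots,S$, the tuner measures $\phi$ exactly and chooses a new total $w'$ subject to

$$w'\in\Xi T,\qquad w_i'\ge w_i\ \text{ for every one-way component}.\tag{5.1}$$

The parameters then become $\phi+w'-w+B_k\omega^k$. The $\omega^k$ are independent standard normal vectors. The matrices $B_k$ are fixed, independently of the design and of the commands.

The yield under the best adaptive policy is given by dynamic programming. It equals $Y_S(x)=\mathbb E\,q_0(c+E\omega,0,\xi)$, where

$$q_S(\phi,w,\xi)=\mathbf 1_R(\phi),\qquad q_{k-1}(\phi,w,\xi)=\sup_{w'}\ \mathbb E\,q_k(\phi+w'-w+B_k\omega^k,\,w',\,\xi).\tag{5.2}$$

The supremum is taken over (5.1), and is $0$ if no $w'$ is admissible.

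**Theorem 5.1.** Under Assumption 2.1, Theorem 3.2 holds for $Y_S$, with the same thresholds, for every number of passes $S$.

*Proof.* Call a function $q$ with values in $[0,1]$ *$\Phi$-concave* if the set $\{(v,s)\mid\Phi(s)<q(v)\}$ is convex. Indicators of convex sets have this property. It is preserved by affine substitution and by multiplication by the indicator of a convex set. It is also preserved by taking a supremum over some of the variables, since this projects the defining set.

Averaging over normal variables preserves it as well. Indeed, if $q(v,\omega)$ is $\Phi$-concave, then $\mathbb E\,q(v,\omega)$ is the Gaussian measure of the convex set

$$D_v=\{(\omega,s)\mid\Phi(s)<q(v,\omega)\}.$$

These sets satisfy $D_{(1-\lambda)v+\lambda v'}\supset(1-\lambda)D_v+\lambda D_{v'}$, so (3.5) applies.

The constraints (5.1) are linear inequalities in $(w,w',\xi)$. Backward induction in (5.2) therefore shows that $q_0$ is $\Phi$-concave. Put

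$$\tilde K(\xi)=\{(\phi,s)\mid\Phi(s)<q_0(\phi,0,\xi)\}\subset\mathbb R^{n+1}.$$

These sets are convex and satisfy (2.1) with $\supset$ in place of equality. With one more independent standard normal variable $\omega_0$,

$$Y_S(x)=\Pr\{(c+E\omega,\ \omega_0)\in\tilde K(\xi)\}.$$

Apply Theorem 3.1 in $\mathbb R^{n+1}$, with the last tolerance equal to $1$ in both designs. ∎

## 6. Conclusion

For convex specifications and normal deviations, a yield requirement above one half is a convex constraint on nominal values, suitably scaled tolerances and tuning ranges together. Above $0.89$ the logarithmic scale suffices, and it accommodates all posynomial tolerance costs. Polynomially many tests then give an approximate global solution, whereas the worst-case version can need exponentially many.

The parameters of Algorithm 1 were chosen to keep the proof short, and are far too conservative for practical use. We have not determined the best threshold for a fixed $r$. For log-concavity with $r=0$ it lies between $0.79$ and $0.89$. Nonconvex acceptance regions and tuning from noisy measurements are not covered.

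## Appendix 1: Proof of Proposition 2.1

Fix $i$ and condition on all $\omega_j$ with $j\ne i$. The corresponding section of $K(\xi)$ in direction $e_i$ has the form $I-\xi_iT_i$. Here $I$ is an interval, possibly empty or unbounded, that does not depend on $c_i$, $\varepsilon_i$ or $\xi_i$. The conditional yield is therefore either $0$ or

$$\Phi(d_+)-\Phi(d_-),\qquad d_\pm=\frac{a_\pm+\kappa_\pm\xi_i-c_i}{\varepsilon_i},\qquad|\kappa_\pm|\le1,$$

where $a_\pm$ are the endpoints of $I$. An infinite endpoint contributes a constant.

The functions $\Phi'(d)$, $|d|\Phi'(d)$ and $|d^3-d|\Phi'(d)$ are all bounded by $1/2$. This gives the stated bounds in $c_i$ and $\xi_i$, and bounds the first two derivatives in $\log\varepsilon_i$ by $1$. The bounds in $u_i$ follow from (2.3). All of them pass to $Y$ by dominated convergence.

The first derivative bounds make $Y$ continuous. The second derivative bounds make each partial derivative a locally uniform limit of continuous forward difference quotients. Hence the partial derivatives are continuous. ∎

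## Appendix 2: Proof of Theorem 4.1

By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ every sample average in Step 1 is within $\sigma^2$ of the true yield. Assume that this event occurs.

Put $H=h(Y)$. By Theorem 3.2, $H$ is convex on $\mathcal G$. On $[\frac12,1]$ we have $|h'|\le3\mu$, and $h'$ is $14\mu$-Lipschitz. Consider a segment parallel to $e_j$ on which $Y\ge1/2$, and which either lies in the smallest box containing $Z$ or is a forward step from a point of $Z$. By Proposition 2.1, along such a segment

$$|\partial_jY|\le\Lambda\qquad\text{and}\qquad\partial_jH\ \text{is}\ L\text{-Lipschitz}.\tag{A.1}$$

The first of these bounds does not need the condition $Y\ge1/2$.

Let $x^*$ solve $P$, and put $\Delta_k=f(x_k)+H(x_k)-f^*$. Then $0\le\Delta_0\le\Lambda$. We prove by induction that

$$\Delta_k\le(1-\theta)^k\Delta_0+\eta/2.\tag{A.2}$$

Suppose that (A.2) holds for $k$. Then $H(x_k)\le f(x_0)-f(x_k)+\eta/2\le\Lambda+1=\mu\eta^2$, and so

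$$Y(x_k)\ge\bar ye^{-\eta}\ge y(r)+2\eta.\tag{A.3}$$

*Error in the gradient.* Since $\Lambda\sigma\le\eta$, the forward steps of Step 1 stay in $\mathcal G$. Raising an estimate to $1/2$ therefore cannot increase its error. By (A.1),

$$|G_j-\partial_jH(x_k)|\le L\sigma/2+6\mu\sigma\le L\sigma.$$

Thus $|G-\nabla H(x_k)|\le\eta/(4\Lambda)$.

*Quality of the direction.* Put $d=\bar x-x_k$. The choice of $\bar x$, the convexity of $H$ on $\mathcal G$ and the equality $H(x^*)=0$ give

$$f(\bar x)+\nabla H(x_k)\cdot d\le f^*+\nabla H(x_k)\cdot(x^*-x_k)+\frac\eta4\le f^*-H(x_k)+\frac\eta4.\tag{A.4}$$

*Effect of the step.* The point $x_{k+1}$ is the average of the $N$ points $x_k+N\theta d_je_j$. Since $N\theta\le1$, these points lie in the smallest box containing $Z$. Since $N\theta\Lambda^2\le\eta$, (A.1) and (A.3) show that the segments joining them to $x_k$ lie in $\mathcal G$. Convexity and (A.1) now give

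$$H(x_{k+1})\le H(x_k)+\theta\nabla H(x_k)\cdot d+\tfrac12LN\theta^2|d|^2 .$$

The last term is at most $\theta\eta/4$. Combining this with (A.4) and the convexity of $f$, we obtain

$$\Delta_{k+1}\le(1-\theta)\Delta_k+\theta\eta/2,$$

which proves (A.2) for $k+1$.

At $k=k^*$, (A.2) gives $f(x_k)-f^*\le\Delta_k\le\eta$, and (A.3) gives the bound on the yield. ∎
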